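# The Incentive Cost of Allocating the Residual Resources of Precomputed Dominant Resource Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Precomputed Dominant Resource Fairness (PDRF) rounds the divisible DRF allocation down to whole tasks. It is strategy-proof, but it may leave resources on which further tasks could run. We ask how many tasks a user must be able to gain by lying once these resources are handed out. Fix $n\ge2$ users and $m\ge2$ resources, each of capacity $Q$, and let every task need at least one unit of every resource. Among deterministic mechanisms that are Pareto efficient and satisfy sharing incentive, the least possible gain is $\Theta(Q^{2/5})$ tasks for integer demands and $\Theta(Q^{1/2})$ tasks for real demands. Every efficient mechanism that leaves the PDRF allocation intact allows a gain of $\Theta(Q)$. We also determine the trade-off between these extremes. If a user may fall short of her PDRF allocation by a small fixed fraction plus $e$ tasks, the least gain for integer demands is $\Theta(Q^{2/5}+Q/(1+e)^{3/2})$. The integer lower bounds come from the spacing of Farey fractions, and the upper bounds are attained in polynomial time.

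## 1. Introduction

Dominant Resource Fairness (DRF) [2] divides several resources among users whose tasks consume them in fixed proportions. For divisible tasks, it is Pareto efficient and strategy-proof, and it satisfies sharing incentive. For indivisible tasks, Metin [1] observes that the DRF loop rewards inflated demands. His algorithm, PDRF, computes the divisible allocation and rounds it down. He then proposes a heuristic for distributing the residual resources, and suggests a lower limit on demands as a protection against deflated reports.

In the present study, we ask what distributing the residual costs in terms of incentives. The residual is small: PDRF takes less than one task from each user. One might therefore expect that it can be returned at the cost of a bounded number of tasks gained by lying. With one resource this is true. With two resources it is false, even if the allocation is redesigned from scratch. We determine the order of the unavoidable gain, for a fixed number of users and resources and for demands of at least one unit of each resource. Its exponent is $2/5$ for integer demands and $1/2$ for real demands.

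The closest earlier result is due to Parkes, Procaccia and Shah [3]. They prove that, with indivisible tasks, no mechanism is Pareto efficient and strategy-proof while satisfying sharing incentive. This says that the gain is positive. To our knowledge, its order of growth has not been studied. Their mechanism SequentialMinMax turns out to allow a gain linear in the capacity, whereas ours allows the least gain possible, up to a constant factor.

Section 2 reviews related work, and Section 3 gives the model and the main theorem. Section 4 explains where the exponent comes from. Section 5 presents the mechanism, and Section 6 bounds its gain. Section 7 proves the matching lower bounds. Section 8 treats the running time, Section 9 discusses the assumptions, and Section 10 concludes.

## 2. Related Work

Ghodsi et al. [2] introduce DRF and prove its strategy-proofness in the divisible model. Parkes et al. [3] respond to their impossibility theorem by giving up strategy-proofness. SequentialMinMax repeatedly adds a feasible task that keeps the largest dominant share as small as possible. It is efficient, satisfies sharing incentive, and is envy-free up to one task. Inamdar, Jain and Pandey [8] extend its output to allocations in which every unit is assigned. Our measure of manipulation relaxes strategy-proofness additively, as envy-freeness up to one task relaxes envy-freeness.

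Friedman, Ghodsi and Psomas [4] turn to lotteries, and obtain a mechanism that is fair, efficient and strategy-proof *ex ante*. We consider deterministic mechanisms only.

Fikioris, Agarwal and Tardos [5] bound multiplicative gains from manipulation in a dynamic version of DRF with divisible tasks. They point out that a small amount of a resource can be worth a great deal to a user who needs little of it. This effect is the main obstacle to our upper bound.

Two ingredients of our mechanism are borrowed. It starts from the sharing incentive allocation and then raises the users, as do the mechanisms of Bei, Li and Luo [6] and of Lou and Luo [7] for divisible tasks. It orders tasks along arithmetic progressions, as do the divisor methods of apportionment [9].

## 3. Related Models

### 3.1 Mechanisms for Indivisible Tasks

There are $n\ge2$ users and $m$ resources, with integer capacities $r_j$. Let $Q=\max_j r_j$. A task of user $i$ needs $d_{ij}$ units of resource $j$, where

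$$1\le d_{ij}\le r_j .$$

In the *integer model*, all demands and reports are integer vectors. In the *real model*, they are real vectors in the same range. The dominant share of user $i$ is $ds_i=\max_j d_{ij}/r_j$. A bundle $Y$ lets her run $\lfloor\min_j Y_j/d_{ij}\rfloor$ tasks, and this is her utility.

A *mechanism* maps the reports to non-negative integers $x_i$ with $\sum_i x_id_{ij}\le r_j$ for all $j$. User $i$ receives $x_i$ times her reported vector.

- The mechanism is *efficient* if no further reported task ever fits. This is Pareto efficiency for the task counts.
- It satisfies *sharing incentive* (SI) if always $x_i\ge\lfloor 1/(n\,ds_i)\rfloor$.
- Its *gain* is the largest increase in true utility that one user can obtain by changing her report, over all profiles.

Gain $0$ is strategy-proofness. No gain can exceed $Q$.

### 3.2 Precomputed Dominant Resource Fairness

PDRF [1] gives user $i$ exactly $p_i$ tasks, where

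$$\lambda=\min_j\frac{r_j}{\sum_i d_{ij}/ds_i}\ge\frac1n,\qquad p_i=\Big\lfloor\frac{\lambda}{ds_i}\Big\rfloor .$$

It satisfies SI. It is also strategy-proof: under any report, a user's bundle is contained in her divisible DRF bundle, which by [2] is worth at most her truthful value $\lambda/ds_i$.

We call a mechanism *$(\eta,e)$-close* to PDRF if always

$$x_i\ge(1-\eta)p_i-e .$$

### 3.3 The Main Theorem

**Theorem 1.** *Fix $n,m\ge2$ and $0<\eta\le1/(12n)$. Let all capacities equal $Q$, with $Q$ sufficiently large, and let $e\ge0$. The least gain of an efficient SI mechanism is as follows. The implied constants depend only on $n$, $m$ and $\eta$.*

| | Integer model | Real model |
|---|---|---|
| No further requirement | $\Theta(Q^{2/5})$ | $\Theta(Q^{1/2})$ |
| $(\eta,e)$-close to PDRF | $\Theta\big(Q^{2/5}+Q/(1+e)^{3/2}\big)$ | $\Theta\big(Q^{1/2}+Q/(1+e)\big)$ |

In particular, every efficient mechanism with $x_i\ge p_i$ has gain $\Theta(Q)$. This covers the heuristic of [1], repeated until nothing fits. It also covers SequentialMinMax, which allocates all PDRF tasks before any other.

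## 4. Structure of the Residual

Let $n=m=2$ and $Q=6L$, where $4$ divides $L$. User A has demand $\langle1,2\rangle$, and user B has demand $\langle2L,L\rangle$. PDRF gives them $2L$ tasks and $2$ tasks, exhausting both resources.

Now let A report $\langle3,5\rangle$. Then $\lambda=5/8$, so A gets $3L/4$ reported tasks and B gets one. A second task of B no longer fits, and efficiency forces the residual to go to A. She ends with the bundle $\langle3L,5L\rangle$, on which she runs $5L/2$ true tasks. She has gained $Q/12$ tasks by displacing one large task.

This suggests the exponent; the following calculation is only a guide to the proofs. Suppose that the gain is to be $G$. A user with tasks larger than $L=Q/G$ can never run more than $G$ of them, so the difficult size is $L$. Displacing such a task is too profitable for users whose demands are below $H=L/G$.

The directions of integer vectors of size $H$ are about $1/H^2$ apart. Misreporting a direction by that much can be made to cost about $Q/H^2$ units. This deters the lie if $Q/H^2\ge L$. Solving these relations gives

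$$H=Q^{1/5},\qquad G=Q^{2/5},\qquad L=Q^{3/5}.$$

Real directions have no such spacing. In that model we need $H\le1$, which gives $G=Q^{1/2}$.

## 5. Lagged Dominant Resource Fairness

Our mechanism, Lagged DRF (LDRF), has three features.

- Every user is served $c$ tasks behind her entitlement.
- A group of users is stopped early when it has nearly exhausted the system by itself.
- Users with small integer demands are served slightly faster than the rest.

### 5.1 Parameters

Multiply all amounts of resource $j$ by $Q/r_j\ge1$. All capacities are now $Q$, and all demand entries are still at least $1$. Write $h(d)=\max_jd_j$ and $h_i=h(d_i)=Q\,ds_i$.

Fix $0<\eta\le1$, and put

$$B=16(13n)^n,\qquad A=n^2B^2 .$$

The *lag* is an integer $c\ge2A/\eta$. Let

$$\varepsilon=\frac Ac\le\frac\eta2,\qquad \|d\|=h(d)+\frac{\eta}{2m}\sum_jd_j .$$

Put $H=\sqrt{\eta/(4m\varepsilon)}$ in the integer model, and $H=0$ in the real model. A demand is *small* if $h(d)\le H$. To *reduce* a small demand is to divide it by the greatest common divisor of its original integer entries. Other demands are unchanged by reduction.

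For the reduced report $d_i$, define the *period* $\pi_i$, the *baseline* $\sigma_i$ and the *entitlement* $E_i(t)$ by

$$\pi_i=\begin{cases}\|d_i\|&\text{if }d_i\text{ is small,}\\(1+\varepsilon)\|d_i\|&\text{otherwise,}\end{cases}\qquad \sigma_i=\Big\lfloor\frac{Q}{nh_i}\Big\rfloor,\qquad E_i(t)=\sigma_i+\frac t{\pi_i}.$$

Since $h_i\le\pi_i\le(1+\eta/2)^2h_i$, we have $\pi_i\le3h_i$ and $1/\pi_i\ge(1-\eta)/h_i$.

User $i$ *requests* one task at each of the times $(c+1)\pi_i,(c+2)\pi_i,\dots$. Requests are ordered by time, with ties broken by user index.

A set $S$ of users is *saturated* at time $t$, with current counts $x$, if each $u\in S$ has a resource $j$ such that

$$Q-\sum_{k\in S\setminus\{u\}}x_kd_{kj}\le E_u(t)\,d_{uj}. \tag{1}$$

Thus the other members already prevent $u$ from exceeding her entitlement. Condition (1) is preserved when $S$, $x$ or $t$ increases.

### 5.2 The Algorithm

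**Algorithm 1 (LDRF).**

1. Reduce the reports, and set $x_i\leftarrow\sigma_i$ for all $i$.
2. *Main pass.* Scan the requests in order, until every user is parked or dropped. At a request of user $i$ at time $t$:
   - (a) If no request has yet been refused, *park* every user who belongs to a saturated set.
   - (b) If $i$ is parked or dropped, skip the request.
   - (c) Otherwise, if her task fits, grant it and increase $x_i$ by one. If it does not fit, *refuse* it and *drop* $i$.
3. Round each bundle down to a whole number of tasks of the original report. Then let the users, in index order, add as many tasks as fit.

Parking ends at the first refusal. This matters because the users who are still active must remain available to absorb what the refused user leaves behind.

## 6. Mathematical Model and Bounds for LDRF

### 6.1 Feasibility and Closeness to PDRF

The baselines fit together, and afterwards only tasks that fit are added. Step 3 makes the outcome efficient. SI holds because, for a report equal to $\kappa$ times its reduced vector, $\lfloor\sigma_i/\kappa\rfloor=\lfloor Q/(n\kappa h_i)\rfloor$. The rounding in Step 3 takes at most $H$ units of each resource from each user.

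Before and after any request at time $t$, every user satisfies

$$x_u\le\sigma_u+\max\{0,\ t/\pi_u-c\}\le E_u(t). \tag{2}$$

The *critical request* of user $i$ is the first request at which either she is parked or somebody is refused. Let $t_i$ be its time, and let $X_i$ be her count at the end of the main pass. All her earlier requests were granted, so

$$X_i\ge E_i(t_i)-c-1. \tag{3}$$

**Lemma 1.** *LDRF is $(\eta,c+3)$-close to PDRF.*

*Proof.* Reduction does not change $\lambda$. Put $t^*=(\lambda-1/n)Q$. For $t<t^*$ we have $E_u(t)<\lambda Q/h_u$, and hence $\sum_uE_u(t)d_{uj}<Q$ for every $j$. By (2), nobody is parked or refused before $t^*$. So $t_i\ge t^*$, and (3) gives

$$X_i\ge\frac{Q}{nh_i}+\frac{(1-\eta)t^*}{h_i}-c-2\ge(1-\eta)\frac{\lambda Q}{h_i}-c-2 .$$

Converting to tasks of the original report loses at most one more task. ∎

### 6.2 Lemmas

Fix a user $i$ and the reports of the others. The *reference run* is the main pass on the other users alone, with the same baselines and periods, in which every request of an unparked user is granted without checking capacities. It does not depend on the report of $i$.

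**Lemma 2.** *Before the critical request of $i$, each request of another user is granted exactly when it is granted in the reference run. If the critical request is a refused request of another user, and $i$ is not parked, then the reference run grants it.*

*Proof.* We use induction along the requests. While $i$ is unparked and there has been no refusal, no saturated set contains $i$. The saturated sets then depend only on the time and on the counts of the others. A user parked at a request of $i$ would be parked anyway at the next request of another user, by the monotonicity of (1). So the two runs have the same parked users at each request of another user, up to and including a first refusal. ∎

The next lemma is the main step. It says that causing a refusal is of little use to anybody, however little she needs of the resource concerned.

**Lemma 3.** *Suppose that the first refusal occurs at a time $t\le9Q$. Then every user $i$ has a resource $j$ such that, at the end of the main pass,*

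$$Q-\sum_{k\ne i}x_kd_{kj}\le E_i\big((1+\varepsilon)t\big)\,d_{ij}+\frac{AQ}{c^2}. \tag{4}$$

*Proof.* Counts only increase during the main pass, so it suffices to establish (4) at some moment. Below, $x$ denotes the counts at the first refusal. Put

$$R_j(S)=Q-\sum_{k\in S}x_kd_{kj},$$

and let $R_j$ be its value for the set of all users.

*Early refusal: $t\le Q/(4n^2)$.* Let user $k$ be refused for lack of resource $j$. Then $R_j<h_k\le\pi_k<t/c$. By (2), each user $u$ holds at most $(Q/n)(d_{uj}/h_u)+t$ units of $j$. Summing over the users gives

$$\sum_u\Big(1-\frac{d_{uj}}{h_u}\Big)<\frac{n(n+1)t}{Q}\le\frac12 .$$

Thus $d_{ij}>h_i/2\ge\pi_i/6$, and so $R_j\le(\varepsilon t/\pi_i)\,d_{ij}$. Together with $x_i\le E_i(t)$, this gives (4).

*Late refusal: $t>Q/(4n^2)$.* By (2), it suffices to show that some resource has at most $AQ/c^2$ free units once the requests up to time $(1+\varepsilon)t$ have been handled. Suppose that none has. We will find a saturated set containing the first refused user. This is a contradiction, since she would have been parked.

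Put $W=BQ/c$. Since $A\ge4n^3B$, we have $nW\le\varepsilon t\le t$. Any user $u$ with $c\pi_u\le2t$ satisfies

$$h_u\le\pi_u\le18Q/c\le W/2. \tag{5}$$

This applies in particular to every user who makes a request by time $2t$.

At most $n-1$ refusals follow the first. Therefore one of the $n$ intervals $(t+(\ell-1)W,\ t+\ell W]$, $1\le\ell\le n$, contains no refusal. Call it $I$, and partition the users as follows:

- $P$ consists of the parked users;
- $F$ consists of the users refused before $I$;
- $M$ consists of the remaining users with $c\pi_u\le t$;
- $Z$ consists of the remaining users with $c\pi_u>t$.

Take $k\in F$, and let $j=j(k)$ be a resource that she lacked. From her refusal onwards, fewer than $d_{kj}$ units of $j$ are free. Our supposition therefore gives $d_{kj}>AQ/c^2$, that is, $W<(B/A)\,c\,d_{kj}$.

Between the first refusal and hers, each user receives at most $(n-1)W+W/2$ units of $j$, by (5). Also $d_{kj}\le W/2$. Hence

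$$R_j\le2n^2W\le\frac2B\,c\,d_{kj}. \tag{6}$$

Each $u\in M$ makes at least $\lfloor W/\pi_u\rfloor\ge W/(2\pi_u)$ requests in $I$, and all of them are granted. Together these consume fewer than $d_{kj}$ units of $j$. So $\sum_{u\in M}d_{uj}/\pi_u<2d_{kj}/W$. Since $x_u\le Q/h_u\le3Q/\pi_u$, we obtain

$$\sum_{u\in M}x_ud_{uj}\le\frac{6Q\,d_{kj}}{W}=\frac6B\,c\,d_{kj}. \tag{7}$$

Start with $S=P\cup F\cup Z$. By (6) and (7),

$$R_{j(k)}(S)\le\frac8B\,c\,d_{k,j(k)}\qquad\text{for all }k\in F .$$

Now repeatedly delete from $S$ a member of $Z$ who fails (1) at time $t$. Such a user $u$ has $x_u=\sigma_u$, so her failure means that $R_j(S)>(t/\pi_u)d_{uj}$ for every $j$. On the other hand,

$$\sigma_u\le\frac{3Q}{n\pi_u}<12n\,\frac{t}{\pi_u}.$$

Her deletion therefore multiplies each $R_j(S)$ by at most $13n$. There are at most $n$ deletions, so by the choice of $B$ the final set satisfies

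$$R_{j(k)}(S)\le\frac c2\,d_{k,j(k)}\qquad\text{for all }k\in F .$$

For $k\in F$ we have $c\pi_k\le2t$, and (2) gives $E_k(t)-x_k\ge\min\{c,t/\pi_k\}\ge c/2$. So the members of $F$ satisfy (1). The surviving members of $Z$ satisfy it by construction, and the members of $P$ satisfy it by monotonicity. Thus $S$ is saturated and contains the first refused user. ∎

The last lemma shows that a small user pays for any change of her reduced report.

**Lemma 4.** *Let $d\ne d'$ be reduced demands with periods $\pi$ and $\pi'$, and let $\mu=\min_jd'_j/d_j$. Then*

$$\frac{\mu(1+\varepsilon)}{\pi'}\le\begin{cases}1/\pi&\text{if }d\text{ is small,}\\(1+3\varepsilon)/\pi&\text{otherwise.}\end{cases}$$

*Proof.* Since $d'\ge\mu d$, we have $\|d'\|\ge\mu\|d\|$. This settles every case in which at least one of the two demands is not small.

Let both be small. Being reduced and distinct, they are not proportional. Let resource $j$ attain $\mu$, and choose $j'$ with $d'_{j'}>\mu d_{j'}$. The number $d'_{j'}d_j-d'_jd_{j'}$ is a positive integer before rescaling, so it is at least $1$ afterwards. Hence $d'_{j'}-\mu d_{j'}\ge1/d_j\ge1/H$. Using $\mu\|d\|\le\|d'\|\le2H$, we get

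$$\|d'\|\ge\mu\|d\|+\frac{\eta}{2mH}\ge\mu\|d\|\Big(1+\frac{\eta}{4mH^2}\Big)=(1+\varepsilon)\mu\|d\| .\qquad∎$$

### 6.3 Bound Theorem

**Theorem 2.** *For any integer capacities at most $Q$, LDRF is efficient, satisfies SI, and is $(\eta,c+3)$-close to PDRF. With constants depending only on $n$, $m$ and $\eta$, its gain is*

$$\boxed{O\big(c+Q/c^{3/2}\big)\ \text{in the integer model},\qquad O\big(c+Q/c\big)\ \text{in the real model}.}$$

*Proof.* Only the gain remains to be bounded. Fix user $i$ and the reports of the others. Let her true demand be $\kappa d$, where $d$ is reduced and $h=h(d)$. Let her false report reduce to $d'$.

Write $E,\sigma,\pi,X$ for her quantities in the truthful run, and $t$ for the time of her critical request. Primes refer to the run in which she lies. Her final bundle in that run is $yd'$ for some $y\ge0$. Its value, measured in units of $d$, is $v=\mu y$, where $\mu=\min_jd'_j/d_j$.

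If $h>Q/c$, no bundle is worth $c$ tasks, and we are done. Otherwise, she cannot be granted $\lfloor Q/h\rfloor+1$ requests, so

$$t\le3h\,(c+Q/h+1)\le9Q .$$

Let $V_j$ be the amount of resource $j$ not held by the other users at the end of the main pass in which she lies. Then, for every $j$,

$$yd'_j\le V_j+nH. \tag{8}$$

*Case 1: $d'=d$.* The two main passes coincide. She is eventually dropped or parked. In the first event, $V_j<(X+1)d_j$ for some $j$. In the second, (1) and (3) give $V_j\le(X+c+1)d_j$ for some $j$. By (8), $v\le X+c+1+nH$.

*Case 2: $t'>t$.* By Lemma 2, when she lies, the others receive all the tasks that they held at her truthful critical request. If that request was a refused request of another user, and $i$ was not parked there, they receive that task too. We claim that

$$V_j\le E(t)\,d_j\qquad\text{for some }j .$$

If she was parked in the truthful run, this follows from (1). If another user was refused, that task and the holdings of the others did not fit beside her $x_i\le E(t)$ tasks. If she was refused herself, the holdings of the others did not fit beside $x_i+1\le E(t)$ of her tasks. This proves the claim. By (8) and (3), again $v\le X+c+1+nH$.

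*Case 3: $t'\le t$ and $d'\ne d$.* When she lies, either she is parked at time $t'$, or the first refusal occurs at $t'\le9Q$. By (1) or Lemma 3, some resource $j$ satisfies

$$V_j\le E'\big((1+\varepsilon)t\big)\,d'_j+AQ/c^2 .$$

We have $\mu/d'_j\le1/d_j\le1$. This is where we need her to demand every resource. By (8),

$$v\le\mu\sigma'+\frac{\mu(1+\varepsilon)t}{\pi'}+\frac{AQ}{c^2}+nH .$$

Since $h(d')\ge\mu h$, we have $\mu\sigma'\le Q/(nh)\le\sigma+1$. By Lemma 4, the second term is at most $t/\pi$ if $d$ is small, and at most $t/\pi+27\varepsilon Q/h$ otherwise. A demand that is not small has $h\ge\max\{1,H\}$. Now (3) gives

$$v\le X+c+2+nH+\frac{AQ}{c^2}+\frac{27AQ}{c\max\{1,H\}} .$$

The last bound therefore holds in all three cases. Her utility is at least $\lfloor X/\kappa\rfloor$ when she tells the truth, and at most $v/\kappa$ when she lies. So she gains at most

$$c+3+nH+\frac{AQ}{c^2}+\frac{27AQ}{c\max\{1,H\}} .$$

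Finally, $H=\Theta(\sqrt c)$ in the integer model, and $H=0$ in the real model. ∎

The upper bounds of Theorem 1 follow. If $e<2A/\eta+4$, complete PDRF greedily and use the trivial bound $Q$. Otherwise take $c=\min\{\lfloor e\rfloor-3,\lceil Q^{2/5}\rceil\}$ in the integer model, and $c=\min\{\lfloor e\rfloor-3,\lceil Q^{1/2}\rceil\}$ in the real model.

## 7. No Mechanism Does Better

In this section $n,m\ge2$, and all capacities equal $Q$. We fix an efficient SI mechanism with gain $G$, and put $g=G+2$. We write $\langle y,z\rangle$ for the vector $(y,z,\dots,z)$, and set $a=\langle2,1\rangle$ and $b=\langle1,2\rangle$.

### 7.1 Lemma

We first show that the allocation of large users can hardly depend on the direction reported by a small user.

**Lemma 5.** *Let $N\ge2$ and $L$ be integers with $16ngN\le L\le Q/2$, and let $s\in\{a,b\}$. Fix a user $i$, and let each other user report either $Ls$ or $\langle Q,Q\rangle$. Let $w(d)$ be the total number of tasks given to the users reporting $Ls$ when $i$ reports $d$. In the real model, $w(a)=w(b)$. In the integer model,*

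$$L\,|w(a)-w(b)|\le\frac{256\,Q^2}{N^2L}.$$

*Proof.* Consider reports $d=\langle y,z\rangle$ with entries at most $2N$ and slope $y/z\in[1/2,2]$. By SI, user $i$ gets at least $Q/(2nh(d))\ge1$ tasks. So the users reporting $\langle Q,Q\rangle$ get none. By efficiency, $i$ gets exactly $\lfloor v\rfloor$ tasks, where

$$v=\min_j\frac{Q-w(d)Ls_j}{d_j}\ge\frac{Q}{2nh(d)} .$$

Let $d$ and $d'$ be two such reports, with slopes differing by $\gamma\le1/2$. Suppose that $\Delta=w(d)-w(d')\ge1$. Put $\mu=\min_jd'_j/d_j$ and $\nu=\min_jd_j/d'_j$. The product $\mu\nu$ is the smaller slope divided by the larger, so $\mu\nu\ge1/(1+2\gamma)$.

Passing from $d$ to $d'$ multiplies the amount of each resource left to $i$ by at least $1+\Delta L/Q$. A user with demand $d$ who reports $d'$ therefore has utility at least $(1+\Delta L/Q)\mu\nu v-\mu-1$. This is at most $v+G$. Since $\mu\le h(d')/h(d)$, we have $(G+1+\mu)/v\le4ngN/Q$. Thus

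$$1+\frac{\Delta L}{Q}\le(1+2\gamma)\Big(1+\frac{4ngN}{Q}\Big)\le1+2\gamma+\frac{L}{2Q}.$$

It follows that $\Delta L\le4\gamma Q$. The roles of the two reports can be exchanged, so in all cases

$$L\,|w(d)-w(d')|\le4\gamma Q. \tag{9}$$

In particular, $w(d)=w(d')$ whenever $\gamma<L/(4Q)$. In the real model, we can go from $b$ to $a$ in steps this short, and the claim follows.

In the integer model, go from $b$ to $a$ through the reduced fractions $y/z\in[1/2,2]$ with $z\le N$, in increasing order. Consecutive fractions of this Farey sequence, with denominators $z$ and $z'$, differ by $\gamma=1/(zz')$ and satisfy $z+z'>N$ [10, Chapter III]. So $\gamma\le1/2$, and $\gamma<2/(Nq)$, where $q=\min\{z,z'\}$.

By (9), $w$ can change across such a gap only if $q<8Q/(NL)$. At most $2q$ of the fractions have denominator $q$, and each is an endpoint of at most two gaps. The gaps with a given value of $q$ therefore have total length at most $8/N$. Hence the gaps across which $w$ changes have total length at most $64Q/(N^2L)$. Summing (9) over them proves the lemma. ∎

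### 7.2 The Unavoidable Gain

**Theorem 3.** *Every efficient SI mechanism satisfies*

$$\boxed{G+2\ge\frac{Q^{2/5}}{160\,n^{6/5}}\ \text{in the integer model},\qquad G+2\ge\frac{Q^{1/2}}{32\,n}\ \text{in the real model}.}$$

*Proof.* We may assume that $Q\ge32n$ and $g\le Q$, since otherwise both bounds are trivial. Let users $3,\dots,n$ report $\langle Q,Q\rangle$. When users 1 and 2 report $s,s'\in\{a,b\}$, denote their counts by $x(s,s')$ and $y(s,s')$. Both are at least $\lfloor Q/(2n)\rfloor\ge1$, so the other users get nothing.

If $s=s'$, feasibility gives $x+y\le Q/2$. If $s\ne s'$, efficiency gives

$$2(x+y)-\min\{x,y\}=\max\{2x+y,\ x+2y\}>Q-2,$$

and so $x+y>Q/2+Q/(4n)-3/2$. Consequently, the four differences

$$x(a,b)-x(a,a),\quad x(b,a)-x(b,b),\quad y(a,b)-y(b,b),\quad y(b,a)-y(a,a)$$

sum to more than $Q/(2n)-3$. One of them is at least $Q/(8n)-1\ge3Q/(32n)$.

So one of the two users has a report $s\in\{a,b\}$ with the following property. Her count $f(d)$, as a function of the report $d$ of the other user, satisfies

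$$|f(a)-f(b)|\ge\frac{3Q}{32n}.$$

Let $w(d)$ be her count when she reports $Ls$ instead, for an integer $L\le Q/2$. Inflating a true demand $s$ to $Ls$ shows that $Lw(d)\le f(d)+G$. Deflating a true demand $Ls$ to $s$ shows that $\lfloor f(d)/L\rfloor\le w(d)+G$. Thus $|f(d)-Lw(d)|\le Lg$, and

$$\frac{3Q}{32n}\le L\,|w(a)-w(b)|+2Lg. \tag{10}$$

Choose $L=16ngN$, where $N=\lceil8(Q/g)^{1/3}\rceil$ in the integer model and $N=2$ in the real model. If $L\le Q/2$, Lemma 5 bounds the first term on the right of (10) by $Q/(32n)$. Hence

$$32ng^2N=2Lg\ge\frac{Q}{16n}.$$

This inequality also holds, trivially, if $L>Q/2$.

In the real model it gives $g\ge\sqrt Q/(32n)$. In the integer model, $N\le9(Q/g)^{1/3}$, so $g^{5/3}\ge Q^{2/3}/(4608n^2)$. Since $4608^{3/5}<160$, the theorem follows. ∎

### 7.3 The Cost of Staying Close to PDRF

**Theorem 4.** *Suppose that an efficient SI mechanism is $(\eta,e)$-close to PDRF, with $\eta\le1/(12n)$ and $e\ge0$. Then $G+2=\Omega(Q/(1+e)^{3/2})$ in the integer model, and $G+2=\Omega(Q/(1+e))$ in the real model. The constants depend only on $n$.*

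*Proof.* Put $L=\lfloor Q/(24n^2(1+e))\rfloor$. If $L=0$, the claims are trivial. Otherwise, let all users except $i$ report $La$, and define $w$ as in Lemma 5.

When $i$ reports $a$, her SI guarantee on the first resource gives

$$2Lw(a)\le Q-Q/n+2 .$$

When she reports $b$, we have $\lambda=1/(n-\tfrac12)$. Each other user then gets at least $(1-\eta)\lambda Q/(2L)-1-e$ tasks, so

$$2Lw(b)\ge Q-\frac{Q}{2n-1}-\eta Q-2L(n-1)(1+e).$$

Subtracting, and using $\frac1n-\frac1{2n-1}\ge\frac1{3n}$, we obtain

$$2L\big(w(b)-w(a)\big)\ge\frac{Q}{3n}-\eta Q-2Ln(1+e)\ge\frac{Q}{6n}.$$

This contradicts the conclusion of Lemma 5 for $N=2$ in the real model, and for $N=\lceil56\sqrt{nQ/L}\,\rceil$ in the integer model. The hypothesis of the lemma must therefore fail, which means that $g>L/(16nN)$. Substituting the values of $L$ and $N$ gives both claims. ∎

Theorems 3 and 4 give the lower bounds of Theorem 1. The additive $2$ is absorbed once $Q$ is large.

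## 8. Complexity Analysis of LDRF

Like the DRF loop, the main pass as written has pseudo-polynomial length. It can be precomputed in polynomial time, for rational inputs.

The union of all saturated sets is found by starting from all users and repeatedly deleting one who fails (1). The status of a user changes only once, when she is parked or dropped. Between status changes, the counts at any request are given by explicit floor expressions.

Suppose that all further requests of the active users were granted. Consider the condition that a capacity has been exceeded or, before the first refusal, that an active user lies in a saturated set. Once this condition holds at a request, it holds at all later ones. The next status change is therefore found by a binary search in each user's list of requests. There are at most $n$ changes, all by time $3Q(c+Q+1)$. The total running time is polynomial in the input length and $\log c$.

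## 9. Discussion

### 9.1 A Single Resource

The growth with $Q$ requires two resources.

**Proposition 5.** *For $m=1$, in either model, some efficient SI mechanism has gain at most $2+\ln n$.*

*Proof.* Serve the users in decreasing order of demand, breaking ties by index. If $R$ units and $q$ users remain, offer the next user $R/q$ units, of which she takes as many whole tasks as fit. The offers never decrease, which gives SI. The last user leaves less than the smallest demand, which gives efficiency.

Given the other reports, the offer to user $i$ depends only on her position. Moving behind one more user, of demand $d$, raises it by less than $d/q$, where $q$ users then remain. The users behind her truthful position have $d\le d_i$. So a lie raises her offer by at most $d_i\sum_{q=1}^{n-1}1/q$, and her utility by at most $2+\ln n$. ∎

### 9.2 Scope of the Bounds

The real model can be read as the lower limit on demands suggested in [1], imposed on every resource. Such a limit does not by itself prevent manipulation of the residual: the gain remains linear if the PDRF allocation is kept intact. With a redesigned allocation it brings the gain down to order $Q^{1/2}$. Requiring reports to be whole multiples of the limit brings it down further, to order $Q^{2/5}$.

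The lower bounds remain valid if zero demands are permitted, since they use only positive ones. They also hold for mechanisms that distribute arbitrary bundles. Trimming each bundle to whole reported tasks preserves truthful utilities and cannot help a liar.

The upper bounds do need positive demands. In Lemma 3 the absorbing users may exhaust a different resource, and this restrains a liar only if she needs that resource. Moreover, the constant $A$ is $n^{O(n)}$. Our results determine the dependence on $Q$ and $e$, but not the dependence on $n$.

## 10. Conclusion

For a fixed number of users and at least two resources, with positive demands, handing out the residual of PDRF in full makes it manipulable by a number of tasks linear in the capacity. Letting users fall slightly short of their PDRF allocations reduces the gain to $\Theta(Q^{2/5})$ for integer demands. No efficient deterministic mechanism with sharing incentive achieves a smaller order.

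Three questions remain open: the exponent when zero demands are permitted, the correct dependence on the number of users, and whether the integer bounds can be attained with $\eta=0$.
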